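# Dimension Bounds for Convex Tail-Risk Surrogates over Finite Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Tail-Risk Cross-Entropy* (*TRCE*) learns which of $K$ candidate decisions has the least *Conditional Value-at-Risk* (*CVaR*) from one outcome per input. It fits $K$ thresholds and then a distribution on the candidates, so it predicts $2K-1$ numbers per input. We ask how far this count can be reduced by any deterministic method that minimizes an adaptive sequence of convex losses. Costs are linear and bounded, and the decision must belong to a finite set of portfolios of $d$ assets. For candidates in convex position, zero regret requires exactly $2K-1$ outputs, so TRCE is optimal. For equal-weight portfolios of a fixed even number $k\ge24$ of assets and tail probability $\alpha\le1/2$, even a small constant regret requires $K^{1-o(1)}$ outputs as $d$ grows. When cost densities are at most $L$, with $L\ge24$ and $\alpha\le1/2$, the worst-case dimension for regret $\varepsilon$ is $d^{\Theta(\sqrt{L/(\alpha\varepsilon)})}$ for small $\varepsilon$ and large $d$. The positive-regret bound depends on single-outcome supervision: for fixed $\alpha$ and $\varepsilon$, two independent outcomes per input reduce the dimension to $O(d\sqrt K\log^2K)$.

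## 1 Introduction

Decision-focused learning judges a predictor by the decisions it induces (Donti et al., 2017; Elmachtoub & Grigas, 2022). When the cost is linear in a $d$-dimensional outcome and the criterion is expected cost, predicting the conditional mean is enough. Thus $d$ outputs and one convex loss serve any number of decisions.

For CVaR the mean is not enough. TRCE (Anonymous, 2027) uses the representation of Rockafellar & Uryasev (2002) to learn one Value-at-Risk threshold per candidate. It then fits normalized CVaR costs by a weighted cross-entropy. Because its size grows with the number of decisions, it is run on a candidate subset, and its regret guarantee is relative to that subset. A natural improvement would be a compact convex surrogate for the whole discrete decision space.

Earlier bounds do not say whether one exists. Ramaswamy & Agarwal (2016) bound the dimension of convex surrogates for expected losses. CVaR is elicitable jointly with a quantile (Fissler & Ziegel, 2016) or after one (Emmer et al., 2015). The closest lower bound is that of Finocchiaro et al. (2021), who show that a convex surrogate for one CVaR value needs at least two outputs. Choosing a decision could be much easier than estimating every value, especially with adaptive stages. Exact lower bounds can also be fragile: for the Jaccard loss, Zhang (2026) shows that exponential dimension becomes polynomial once a positive regret floor is allowed.

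This paper gives lower bounds for the decision itself, for any number of stages. We start from the observation of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) that a minimizer of a $D$-dimensional convex loss stays optimal on a flat of distributions of codimension at most $D$. We then determine how large a flat can be if one decision is to remain optimal, or nearly optimal, throughout it.

Our contributions concern deterministic staged convex methods and finite sets of portfolios with bounded linear costs. *(i)* The least dimension for zero regret is $2K-1$ in convex position. In general it is the Helly number of the candidate set, up to a factor $O(d\log K)$. *(ii)* For $\alpha\le1/2$, nearly $K$ outputs can be necessary at a positive regret that does not depend on $d$. Under a density bound, we find the worst-case exponent up to absolute constants, in the parameter range of Theorem 4.2. *(iii)* With an even number $m$ of independent outcomes per input and fixed $\alpha,\varepsilon>0$, dimension $O(dK^{2/(m+2)}\log^2K)$ suffices. This separates one outcome from two.

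## 2 Staged Convex Decision-Focused Learning

**CVaR Decisions over a Finite Set.** Let $\mathcal S$ be a set of $K\ge2$ points of the simplex $\{z\in\mathbb R_+^d:\sum_iz_i=1\}$. The outcome is $Y\in[0,1]^d$ and the cost is $\langle Y,z\rangle$. After scaling, this includes subset selection, spanning trees and perfect matchings. Population risk minimization over unrestricted predictors separates across inputs, so we fix an input and write $P$ for the conditional law of $Y$.

For $\alpha\in(0,1)$, define
$$r_\eta(y,z):=\eta+\alpha^{-1}(\langle y,z\rangle-\eta)_+,\qquad \mathcal C_P(z):=\min_{\eta\in\mathbb R}\mathbb E_P\,r_\eta(Y,z).\tag{1}$$
A threshold $\eta$ attains this minimum exactly when $P(\langle Y,z\rangle>\eta)\le\alpha\le P(\langle Y,z\rangle\ge\eta)$. Equivalently, $\mathcal C_P(z)$ is the largest average cost over a sub-measure of $P$ of mass $\alpha$. The regret of $z$ is $\mathcal C_P(z)-\min_{z'\in\mathcal S}\mathcal C_P(z')$.

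**Staged Convex Methods.** A *staged convex method* is a deterministic rule. Given earlier reports $u_1,\dots,u_{j-1}$, it either outputs a decision in $\mathcal S$ or opens stage $j$. A stage consists of a convex set $U_j\subseteq\mathbb R^{D_j}$, with $D_j\ge1$, and a real-valued loss $\ell_j(u,y)$ that is convex in $u\in U_j$. The dependence on earlier reports is arbitrary.

In a *run* under $P$, each $u_j$ is any minimizer of $\mathbb E_P\ell_j(u,Y)$ over $U_j$. As in Finocchiaro et al. (2021), we require that these expectations are finite and the minima are attained, for all laws in the class $\mathcal P$ under study.

The method has *dimension* at most $D$ if $\sum_jD_j\le D$ on every run under every $P\in\mathcal P$. Its *regret floor* is the supremum of the regret over these runs. Let $D_\varepsilon(\mathcal S;\mathcal P)$ be the least dimension of a method with floor at most $\varepsilon$. We omit $\mathcal P$ when it contains all laws on $[0,1]^d$. Any regret bound that vanishes with the excess surrogate risks implies floor zero.

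**TRCE as a Staged Method.** The first stage of TRCE minimizes the expectation of $\sum_zr_{\eta_z}(Y,z)$ over $\eta\in[0,1]^K$. After adding 1 to make the costs positive, the second minimizes the expectation of
$$-\sum_{z\in\mathcal S}\big(1+r_{\eta_z}(Y,z)\big)\log\pi_z$$
over positive probability vectors $\pi$. The minimizer is $\pi_z\propto1+\mathcal C_P(z)$ (Anonymous, 2027, Theorems 3.1 and 3.2), and its smallest entry identifies an optimal decision. Hence
$$D_0(\mathcal S)\le2K-1.\tag{2}$$

**Scope.** Dimension counts the predictions per input that enter the losses. It does not count network parameters or running time. The diffusion loss used alongside TRCE in practice has an infinite-dimensional prediction and is not included in (2). Both convexity and the restriction to $\mathcal S$ matter: if every point of $\operatorname{conv}\mathcal S$ were allowed, one could minimize (1) jointly in $(z,\eta)$ with at most $d$ outputs.

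## 3 Optimal Dimension for Exact CVaR Decisions

**Flats of Indistinguishable Laws.** The following lemma is the tool of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021), stated for mixtures and constrained reports.

**Lemma 3.1 (Flats).** *Let $P=\sum_{i=1}^Np_iP_i$ with every $p_i>0$, and let $u$ be a minimizer under $P$ of a stage of dimension $D'$. There are $v_1,\dots,v_N\in\mathbb R^{D'}$ with $\sum_ip_iv_i=0$ such that $u$ is a minimizer under every mixture $\sum_iq_iP_i$ with $\sum_iq_iv_i=0$.*

**The Geometry of the Candidate Set.** A finite set is in *convex position* if each of its points is a vertex of its convex hull. Let $h(\mathcal S)$ be the largest size of a subset $T\subseteq\mathcal S$ in convex position with $\mathcal S\cap\operatorname{conv}T=T$. This is the Helly number of $\mathcal S$ (Hoffman, 1979).

**Theorem 3.2 (Exact Dimension).** *For every $\alpha\in(0,1)$ and every $\mathcal S$, with $h=h(\mathcal S)$,*
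$$2h-1\ \le\ D_0(\mathcal S)\ \le\ \min\big\{2K-1,\ (2d+3)(h\ln K+1)\big\}.$$
*In particular, $D_0(\mathcal S)=2K-1$ whenever $\mathcal S$ is in convex position.*

In convex position, no choice of convex losses or stages saves even one output over TRCE. This already happens with three assets and arbitrarily large $K$.

The proof explains the count. At a tie, first-order comparisons cost $K-1$ dimensions, and the curvature of CVaR in the law costs another $K-1$. The last dimension is needed because the method must also be correct on the other side of the tie.

## 4 Dimension Guarantees at Positive Regret

**Nearly One Output per Candidate.** Let $\mathcal S_{d,k}:=\{k^{-1}\mathbf 1_A:A\subseteq[d],\,|A|=k\}$ be the set of equal-weight portfolios of $k$ assets. Here $K=\binom dk$.

**Theorem 4.1 (Lower Bound at Positive Regret).** *Let $\alpha\le1/2$, let $k\ge24$ be even, and let $d>k$. If $\varepsilon\le2^{-11}k^{-3/2}$, then*
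$$D_\varepsilon(\mathcal S_{d,k})\ \ge\ \frac{K}{\big(44\ln(ed/k)\big)^k}-3.$$
*The right-hand side is $K^{1-o(1)}$ as $d/k\to\infty$.*

The permitted regret does not shrink with $d$. For fixed $k$, accepting it saves at most a polylogarithmic factor over TRCE.

The proof uses the correlation between threshold-type functions and parities, which is familiar from agnostic learning (Kalai et al., 2008). Feldman et al. (2017) use statistical queries to rule out convex relaxations, under bounds on the range of the loss and the accuracy of optimization. Our stages have no such bounds. We need instead a lower bound on an $L_1$ Kolmogorov width, for which orthogonality alone is not enough (Malykhin, 2022). We obtain it from a truncation and hypercontractivity.

**The Optimal Exponent for Bounded Densities.** Let $\mathcal P_L$ be the class of laws under which $\langle Y,z\rangle$ has a density bounded by $L$ for every $z\in\mathcal S$.

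**Theorem 4.2 (Dimension–Regret Trade-off).** *Let $\alpha\le1/2$, $L\ge24$ and $0<\varepsilon\le(\alpha/L)^3/40$. Put $\nu:=\sqrt{L/(\alpha\varepsilon)}$ and suppose $d\ge10\nu$. Then*
$$(d/\nu)^{\nu/2000}\ \le\ \sup_{\mathcal S}D_\varepsilon(\mathcal S;\mathcal P_L)\ \le\ (d/\nu)^{3\nu},$$
*where the supremum is over finite sets of portfolios of $d$ assets. The upper bound uses one least-squares stage. The lower bound remains true if each cost density must also be at least $L/24$ within distance $\alpha/(6L)$ of its $(1-\alpha)$-quantile.*

The last clause implies the local quantile identifiability assumed by Anonymous (2027), with constants independent of $d$ and $\varepsilon$. Well-behaved quantiles therefore do not remove the obstruction.

The upper bound regresses the moments of $Y$ up to degree $O(\nu)$ and optimizes under any law in $\mathcal P_L$ with those moments. Moment matching is a classical way to generate scenarios (Høyland & Wallace, 2001). Theorem 4.2 shows that, in the worst case, adaptive decision-focused losses improve its exponent by at most a constant factor.

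## 5 The Value of Repeated Outcomes

TRCE is motivated by data with only one outcome per input. To measure the cost of that restriction, let each stage use a loss $\ell_j(u,Y_1,\dots,Y_m)$ of $m$ independent draws from $P$, as in Casalaina-Martin et al. (2017). Write $D^{(m)}_\varepsilon(\mathcal S)$ for the resulting least dimension.

**Theorem 5.1 (Repeated Outcomes).** *There is an absolute constant $C$ such that, for every $\mathcal S$, all $\alpha,\varepsilon\in(0,1)$ and every even $m\ge2$,*
$$D^{(m)}_\varepsilon(\mathcal S)\ \le\ C\,d\,(\alpha\varepsilon)^{-5/2}\,K^{2/(m+2)}\,\ln^2\frac K{\alpha\varepsilon}.$$

Fix $\alpha$, $k$ and $\varepsilon>0$ as in Theorem 4.1. On $\mathcal S_{d,k}$, one outcome requires dimension $\Omega(d^k/\log^kd)$. Two outcomes allow $O(d^{k/2+1}\log^2d)$, and $2k$ outcomes allow $O(d^2)$. These are population statements, and we make no claim about the sample complexity of this method.

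## 6 Conclusion

Among deterministic staged convex methods with one outcome per input, TRCE has the least possible dimension for exact decisions over portfolios in convex position. For the equal-weight portfolios of Theorem 4.1, it remains nearly optimal at positive regret.

Two questions remain open. Without a density bound, and for fixed $\alpha\le1/2$, we only place the worst-case exponent of $d$ between $\Omega(\varepsilon^{-2/3})$ and $O(\varepsilon^{-1})$ (Theorem 4.1 and Appendix A.3). We also have no lower bound matching Theorem 5.1.

## References

Anonymous. Tail-risk cross-entropy for robust generative decision-focused learning. Under review at *ICLR*, 2027.

A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 2017.

H. Bohr. Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms. *Prace Matematyczno-Fizyczne*, 1935.

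S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

P. Donti, B. Amos, and J. Z. Kolter. Task-based end-to-end model learning in stochastic optimization. *NeurIPS*, 2017.

A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 2015.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

A. J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 1979.

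K. Høyland and S. Wallace. Generating scenario trees for multistage decision problems. *Management Science*, 2001.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

Y. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 2002.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

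## Appendix

## A Proofs

Section A.1 treats exact decisions. Section A.2 proves the lower bound at positive regret, and Section A.3 derives the optimal exponent. Section A.4 treats repeated outcomes. Throughout, to *read* the mean of a bounded statistic is to obtain it from a squared-loss stage, at one dimension per coordinate.

### A.1 Proofs for Section 3

*Proof of Lemma 3.1.* Let $f_i(\cdot)=\mathbb E_{P_i}\ell(\cdot,Y)$ on the stage's domain $U$, and let $f_i=+\infty$ elsewhere. These are proper convex functions with a common domain. For proper convex functions whose domains share a relative interior point, the subdifferential of the sum is everywhere the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence $0=\sum_ip_iv_i$ for some $v_i\in\partial f_i(u)$. Average the inequalities $f_i(u')\ge f_i(u)+\langle v_i,u'-u\rangle$ with weights $q_i$. □

*Proof of the lower bound in Theorem 3.2.* Let $T$ attain $h=h(\mathcal S)$, and note that $h\ge2$. Every affine function on the simplex has the form $\langle y,\cdot\rangle$. For small $c>0$, the map $y\mapsto\frac12\mathbf 1+cy$ sends a given bounded set into $[0,1]^d$ and preserves optimal decisions. We may therefore use any bounded outcomes in $\mathbb R^d$.

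**Step 1: a family of laws.** For each $z\in T$, choose $w_z$ with $\langle w_z,z\rangle=0$ and $\langle w_z,z'\rangle\le-5$ for all other $z'\in T$. Fix $0<\beta<\min\{\alpha/3,(1-\alpha)/(4h)\}$. Mix the following components:

- for each $z\in T$, the law of $w_z+V\mathbf 1$ with $V$ uniform on $[-1,1]$, with weight $2b_z$;
- for each $z\in T$, atoms at $w_z+2\cdot\mathbf 1$ and $w_z+3\cdot\mathbf 1$, with weights $p_z$ and $p'_z$;
- an atom at $2\cdot\mathbf 1$, with weight $\alpha-3\beta$;
- the uniform law on $\{-2\cdot\mathbf 1\}\cup\{y_z:z\in\mathcal S\setminus T\}$, with the remaining weight.

The base law has $b_z=p_z=p'_z=\beta$.

A point $z\in\mathcal S\setminus T$ lies outside $\operatorname{conv}T$. We can thus choose $y_z$ with $\langle y_z,\cdot\rangle\le-2$ on $T$ and $\langle y_z,z\rangle$ as large as we like. Under the base law, the first three groups have total mass above $\alpha$ and do not depend on the points $y_z$. A sub-measure of mass $\alpha$ drawn from those groups and from $y_z$ shows that $\mathcal C(z)>3$ once $\langle y_z,z\rangle$ is large enough. Fix such points. Every member of $T$ has CVaR at most 3.

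For $z\in T$, put
$$a_z:=P(\langle Y,z\rangle>0)-\alpha=b_z+p_z+p'_z-3\beta,$$
$$\rho_z:=\mathbb E\langle Y,z\rangle_+=b_z/2+2p_z+3p'_z+2(\alpha-3\beta).$$
Then $\xi=(\rho_z,a_z,b_z)_{z\in T}\in\mathbb R^{3h}$ is an affine coordinate system for the family. At the base point $\xi^0$, all $\rho_z$ are equal and all $a_z$ vanish.

Choose an open ball $O$ around $\xi^0$ on which all weights are positive, $|a_z|<b_z$, and no decision outside $T$ is optimal. For $|\eta|\le1$ we have $\alpha\mathbb E r_\eta(Y,z)=\rho_z-a_z\eta+b_z\eta^2/2$. By convexity in $\eta$, on $O$,
$$\alpha\,\mathcal C_\xi(z)=\rho_z-\frac{a_z^2}{2b_z},\qquad z\in T.\tag{A.1}$$

**Step 2: flats with a common optimal decision.** Call $z$ *safe* on a linear subspace $E\subseteq\mathbb R^{3h}$ if it is optimal on a neighborhood of $\xi^0$ in $\xi^0+E$. We claim that one safe decision forces $\operatorname{codim}E\ge2h-2$, and that two force $\operatorname{codim}E\ge2h-1$.

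Let $z$ be safe, $z'\in T$ and $e\in E$. Along $\xi^0+te$, the difference $\mathcal C(z')-\mathcal C(z)$ is nonnegative for small $|t|$ and is zero at $t=0$. Its derivative there vanishes, so $\rho_{z'}(e)=\rho_z(e)$. If also $a_z(e)=0$, then (A.1) forces $a_{z'}(e)=0$. Thus, for some constants $c_{z'}$,
$$E\subseteq\overline E:=\{e:\ \rho_{z'}(e)=\rho_z(e),\ \ a_{z'}(e)=c_{z'}a_z(e)\ \text{ for all }z'\in T\setminus\{z\}\}.$$
The subspace $\overline E$ has codimension $2h-2$.

Suppose a second decision $z'$ is safe and $E=\overline E$. Then $a_z^2/b_z=c_{z'}^2a_z^2/b_{z'}$ near $\xi^0$ on this flat. This is impossible, because $a_z$, $b_z$ and $b_{z'}$ vary independently there. The claim follows.

**Step 3: the last stage.** Suppose a method has floor zero and dimension at most $2h-2$. Fix a run $u_1,\dots,u_j$ at $\xi^0$, with output $z$. Lemma 3.1 gives subspaces $\mathbb R^{3h}=E_0\supseteq\dots\supseteq E_j$ such that $\operatorname{codim}E_i\le D_1+\dots+D_i$ and $u_1,\dots,u_i$ begins a run at every point of $O\cap(\xi^0+E_i)$.

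The decision $z$ is safe on $E_j$. By Step 2, $D_1+\dots+D_j=2h-2$. So $j\ge1$, and every run that begins with $u_1,\dots,u_{j-1}$ must stop after stage $j$.

Since $\operatorname{codim}E_{j-1}<2h-2$, the decision $z$ is not safe on $E_{j-1}$. Take points $\xi^n\to\xi^0$ in $O\cap(\xi^0+E_{j-1})$ at which $z$ is not optimal. At $\xi^n$, complete $u_1,\dots,u_{j-1}$ to a run with last report $u^n$. Along a subsequence, the output is a fixed $z'\ne z$.

Let $H(\xi):=\min_u\mathbb E_\xi\ell_j(u,Y)$. It is finite and concave on the relatively open set $O\cap(\xi^0+E_{j-1})$, and hence continuous there. Lemma 3.1, applied at $\xi^n$, gives a subspace $F_n\subseteq E_{j-1}$ of codimension at most $2h-2$ in $\mathbb R^{3h}$ such that $u^n$ is a minimizer throughout $O\cap(\xi^n+F_n)$. On that set, $z'$ is optimal and $H$ is affine.

Pass to a subsequence along which the $F_n$ have equal dimension and converge to a subspace $F$. By continuity, $z'$ is optimal and $H$ is affine on $O\cap(\xi^0+F)$. On this set,
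$$\xi\mapsto\mathbb E_\xi\ell_j(u_j,Y)-H(\xi)$$
is affine, nonnegative and zero at the center. It therefore vanishes identically. So $u_1,\dots,u_j$ is a run throughout the set, and $z$ is optimal there too. Both $z$ and $z'$ are safe on $F$, which contradicts Step 2. □

*Proof of the upper bound in Theorem 3.2.* The first bound is (2). The second uses the centerpoint method of Basu & Oertel (2017).

To query a point $z$, obtain a minimizer $\eta$ of (1). Then read the means of $(1,Y)\mathbf 1\{\langle Y,z\rangle>\eta\}$ and $(1,Y)\mathbf 1\{\langle Y,z\rangle=\eta\}$. This costs $2d+3$ dimensions. It determines the average $g$ of $Y$ over a worst sub-measure of mass $\alpha$ for $z$. Hence $\mathcal C_P(z')\ge\langle g,z'\rangle$ for every $z'$, with equality at $z$.

Hoffman's (1979) theorem states that a finite family of convex sets has a common point in $\mathcal S$ whenever every $h$ or fewer of its members do. Let $R$ be the set of surviving candidates, initially $\mathcal S$. Any $h$ subsets $A\subseteq R$ with $|A|>(1-1/h)|R|$ intersect. So some $z\in\mathcal S$ lies in the convex hull of every such subset.

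Query this $z$, and keep only those $z'\in R$ with $\langle g,z'-z\rangle<0$. Discarded points are no better than $z$. At most $(1-1/h)|R|$ points survive, since $z$ is outside their convex hull. After at most $h\ln K+1$ rounds $R$ is empty, and the best queried point is optimal. □

### A.2 The Lower Bound at Positive Regret

Fix $\alpha\le1/2$, an even $k$ with $16\le k<d$, and an integer $s$ with $\sqrt k\le s\le k/4$.

Let $\omega=(\sigma,J)$ be uniform on $\Omega=\{0,1\}^d\times\{-s,\dots,s\}$, and let $V$ be independent and uniform on $[-\frac12,\frac12]$. Expectations and norms of functions on $\Omega$ refer to the uniform law. Under the base law $P$, with probability $2\alpha$,
$$Y_i=\frac34+\frac{k\sigma_i-k/2+J+V}{4k}\in[\tfrac12,1],\qquad i\in[d].\tag{A.2}$$
Otherwise $Y=V'\mathbf 1$, with $V'$ uniform on $[0,\frac12]$.

For $|A|=k$, put $B_A=\sum_{i\in A}\sigma_i$ and $t_A=B_A-k/2+J$. Under (A.2), portfolio $A$ has cost $\frac34+(t_A+V)/(4k)$. Define
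$$g_A:=\mathbb E_V(t_A+V)_+=(t_A)_++\tfrac18\mathbf 1\{t_A=0\}\in[0,k],$$
$$\chi_A:=(-1)^{B_A},\qquad\tau:=-(-1)^{k/2+J},\qquad\gamma:=\frac1{64s}\ge\frac1{16k}.$$

**Lemma A.1 (Parity correlation).** *For every $A$ with $|A|=k$, we have $\mathbb E[g_A\tau\chi_A]\ge\gamma$.*

*Proof.* Condition on $J$ and put $a=k/2-J\in[k/4,3k/4]$. The second forward difference of $b\mapsto(b-a)_+$ is $\mathbf 1\{b=a-1\}$. Therefore
$$\sum_{b=0}^k(-1)^b\binom kb(b-a)_+=(-1)^{a-1}\binom{k-2}{a-1}.$$
Since $\tau\chi_A=-(-1)^{B_A-a}$, it follows that
$$\mathbb E[g_A\tau\chi_A\mid J]=2^{-k}\binom ka\left(\frac{a(k-a)}{k(k-1)}-\frac18\right)\ge\frac1{16}\,2^{-k}\binom ka.$$
Chebyshev's inequality gives $\Pr(|B_A-k/2|\le s)\ge3/4$. Averaging over $J$ yields at least $3/(64(2s+1))\ge\gamma$. □

**Lemma A.2 (Width of the tail functions).** *Let $W$ be an $n$-dimensional space of functions on $\Omega$, and let $\lambda=\ln(ed/k)$. If every $g_A$ is within $L_1$ distance $\gamma/4$ of $W$, then $n\ge K/(44\lambda)^k$.*

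*Proof.* We may assume $n\le K$. Choose $v_A\in W$ with $\|v_A-g_A\|_1\le\gamma/4$, so that $\|v_A\|_1\le2k$.

By Auerbach's lemma, $W$ has a basis $b_1,\dots,b_n$ with $\|b_i\|_1=1$ in which every coefficient of every $v\in W$ is at most $\|v\|_1$ in absolute value. Put $b=\sum_i|b_i|$. Then $\mathbb Eb=n$ and $|v_A|\le2kb$ pointwise.

Let $R=64k^2K$ and $G=\{b\le R\}$. Markov's inequality gives $k\Pr(G^c)\le1/(64k)\le\gamma/4$. Define functions on $\{0,1\}^d$ by
$$f_A(\sigma):=\mathbb E_J[v_A\mathbf 1_G\,\tau].$$
They span a space of dimension at most $n$, and they satisfy $\|f_A\|_1\le2k$ and $\|f_A\|_\infty\le2kR$. The $K\times K$ matrix $M_{A,A'}:=\mathbb E[f_A\chi_{A'}]$ thus has rank at most $n$. By Lemma A.1,
$$M_{A,A}\ge\gamma-k\Pr(G^c)-\|v_A-g_A\|_1\ge\gamma/2.$$

Bonami's hypercontractive inequality states that $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$ and every polynomial $F$ of degree at most $k$ on the uniform cube (O'Donnell, 2014, Theorem 9.21). Apply it to $F_A=\sum_{A'}M_{A,A'}\chi_{A'}$. Since $\|F_A\|_2^2=\mathbb E[f_AF_A]$, Hölder's inequality gives
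$$\Big(\sum_{A'}M_{A,A'}^2\Big)^{1/2}=\|F_A\|_2\le q^{k/2}\|f_A\|_{q/(q-1)}\le q^{k/2}\cdot2kR^{1/q}.$$

Take $q=4\lambda$. We have $\ln K\le k\lambda$ and $\ln(64k^2)\le k$, so $\ln R\le2k\lambda$ and $R^{2/q}\le e^k$. Every square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. Hence
$$n\ \ge\ \frac{(K\gamma/2)^2}{K\cdot4k^2(4e\lambda)^k}\ \ge\ \frac K{4096k^4(4e\lambda)^k}\ \ge\ \frac K{(44\lambda)^k}.$$
The last step uses $4096k^4\le4^k$ for $k\ge16$, and $16e<44$. □

For $\psi:\Omega\to[-\frac12,\frac12]$ with $\mathbb E\psi=0$, let $P_\psi$ be the law obtained from $P$ by reweighting $\omega$ in (A.2) by $1+\psi$.

**Proposition A.3 (Hard family).** *If a staged convex method for $\mathcal S_{d,k}$ has dimension $D$ and floor at most $1/(1024ks)$ on the laws $P_\psi$, then $D+3\ge K/(44\lambda)^k$.*

*Proof.* Suppose not. Fix a run under $P$, with output $\widehat A$. View $P$ as a finite mixture with one component for each $\omega$, together with the low-cost component if $\alpha<1/2$. Apply Lemma 3.1 at every stage. The coordinates of the resulting vectors give at most $D$ functions on $\Omega$. Let $W$ be their span together with the three functions
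$$1,\qquad g_{\widehat A},\qquad\Pr\nolimits_V(t_{\widehat A}+V>0).$$

By Lemma A.2, some $g_A$ is at $L_1$ distance more than $\gamma/4$ from $W$. By $L_1$–$L_\infty$ duality, there is $\psi\perp W$ with $\|\psi\|_\infty\le1/2$ and $\mathbb E[\psi g_A]<-\gamma/8$. By Lemma 3.1, the fixed run is also a run under $P_\psi$.

Under $P$, symmetry shows that the cost of $\widehat A$ exceeds $3/4$ with probability $\alpha$. Since $\psi\perp W$, the same holds under $P_\psi$. So $3/4$ is an optimal threshold for $\widehat A$, and
$$\mathcal C_{P_\psi}(\widehat A)=\frac34+\frac{\mathbb Eg_{\widehat A}}{2k}.$$
Using the threshold $3/4$ for $A$ in (1), and noting that $\mathbb Eg_A=\mathbb Eg_{\widehat A}$, we get
$$\mathcal C_{P_\psi}(A)\le\frac34+\frac{\mathbb E[(1+\psi)g_A]}{2k}<\mathcal C_{P_\psi}(\widehat A)-\frac\gamma{16k}.$$
This contradicts the floor, because $\gamma/(16k)=1/(1024ks)$. □

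*Proof of Theorem 4.1.* Take $s=\lceil\sqrt k\rceil$. For $k\ge24$ we have $s\le k/4$ and $s\le2\sqrt k$, so Proposition A.3 applies. The final assertion follows from $K\ge(d/k)^k$. □

### A.3 The Optimal Exponent

*Proof of the lower bound in Theorem 4.2.* Put $\Lambda=L/\alpha\ge48$, so that $\nu\ge\sqrt{40}\,\Lambda^2$. Let $k$ be the largest even integer not exceeding $\nu/111$. Then $k\ge\nu/222\ge\Lambda^2/36\ge64$. With $s=\lceil6k/\Lambda\rceil$,
$$\sqrt k\le s\le12k/\Lambda\le k/4,\qquad1024ks\le12288k^2/\Lambda\le1/\varepsilon.$$

We first check the upper density bound. Under $P_\psi$, each cost has density at most 2 on $[0,\frac12]$. Under the base law, $J+V$ is uniform on an interval of length $2s+1$ and independent of $\sigma$. So on $[\frac12,1]$ the density under $P_\psi$ is at most
$$\frac32\cdot2\alpha\cdot\frac{4k}{2s+1}\le\frac{6\alpha k}s\le L.$$

We next check the lower density bound. Under the base law, $t_A+V$ is symmetric. Its density on $[-s-\frac12,s+\frac12]$ is at least $3/(8(2s+1))$, because $\Pr(0\le B_A-k/2\le s)\ge3/8$. Its median after reweighting leaves base mass at least $1/3$ on each side. That median therefore has absolute value at most $\frac89(s+\frac12)$, and it corresponds to the $(1-\alpha)$-quantile of the cost. Within distance $s/(36k)\ge\alpha/(6L)$ of this quantile, the cost density is thus at least
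$$\frac12\cdot2\alpha\cdot4k\cdot\frac3{8(2s+1)}\ge\frac{\alpha k}{2s}\ge\frac L{24}.$$

Finally, let $x=d/k\ge1110$. Then $x/(44\ln(ex))\ge x^{1/7}$, and Proposition A.3 gives
$$D\ge x^{k/7}-3\ge x^{k/8}\ge(d/\nu)^{\nu/2000}.\qquad\square$$

*Proof of the upper bound in Theorem 4.2.* We use Bohr's (1935) inequality: if $F$ is Lipschitz and $2\pi$-periodic, and its Fourier coefficients vanish at all frequencies $|j|<n$, then $\|F\|_\infty\le\frac\pi{2n}\|F'\|_\infty$.

Let $G$ be Lipschitz on $[0,1]$, zero at both endpoints, and orthogonal to the polynomials of degree at most $n-2$. Extend $\theta\mapsto G((1-\cos\theta)/2)$ from $[0,\pi]$ to an odd periodic function. Its sine coefficients vanish for $j<n$, because $\sin(j\theta)/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$. Hence
$$\|G\|_\infty\le\frac\pi{4n}\|G'\|_\infty.\tag{A.3}$$

Put $k=\lceil1.2\nu\rceil$, and read the means of all monomials in $Y$ of degrees $1$ to $k$. To each attainable report, assign in advance a law $Q\in\mathcal P_L$ with those moments. Output a decision that is optimal under $Q$.

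Fix $z$. Let $G_1$ be the distribution function of $\langle Y,z\rangle$ under $P$ minus that under $Q$, and let $G_2(t)=\int_0^tG_1$. The two cost distributions share their first $k$ moments. Integration by parts shows that $G_1$ is orthogonal to polynomials of degree at most $k-1$, and $G_2$ to those of degree at most $k-2$. Both vanish at the endpoints, and $|G_1'|\le L$. Applying (A.3) twice gives
$$\|G_2\|_\infty\le\frac{\pi^2L}{16k^2}.$$

For $\eta\in[0,1]$ we have $\mathbb E_Pr_\eta(Y,z)-\mathbb E_Qr_\eta(Y,z)=G_2(\eta)/\alpha$. So $|\mathcal C_P(z)-\mathcal C_Q(z)|\le\pi^2L/(16\alpha k^2)$ for every $z$. The regret is at most twice this, which is at most $\varepsilon$. Since $\nu\le k\le2\nu$ and $d\ge10\nu$, the dimension is at most
$$\binom{d+k}k\le(1.1e\,d/\nu)^{2\nu}\le(d/\nu)^{3\nu}.\qquad\square$$

Without a density bound, choose any law $Q$ with the reported moments. We still have $|G_1|\le1$, and one application of (A.3) to $G_2$ gives regret at most $\pi/(2\alpha k)$. This is the upper exponent stated in Section 6.

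### A.4 Repeated Outcomes

The method combines multiplicative weights, as used by Hardt & Rothblum (2010), with the tree search of Kushilevitz & Mansour (1993). Reading power sums from repeated outcomes follows Casalaina-Martin et al. (2017).

*Proof of Theorem 5.1.* Put $\theta=\alpha\varepsilon/3$. List the functions $\phi_i(y)=(\langle y,z\rangle-\eta)_+$ for $z\in\mathcal S$ and $\eta\in\theta\mathbb Z\cap[0,1]$. Repeat some of them so that their number is $N=2^b\le4K/\theta$.

It suffices to determine every $\mathbb E_P\phi_i$ within $\theta$. Indeed, $r_\eta$ is $\alpha^{-1}$-Lipschitz in $\eta$, so minimizing the estimate of $\eta+\mathbb E_P\phi_i/\alpha$ then gives regret at most $3\theta/\alpha=\varepsilon$.

Let $\delta=\theta N^{-1/(m+2)}$. Maintain a law $Q$, initially uniform, on the grid of mesh $\delta/2$ in $[0,1]^d$. Write $e_i=\mathbb E_P\phi_i-\mathbb E_Q\phi_i$. For any $I\subseteq[N]$, one scalar stage reads
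$$M(I):=\sum_{i\in I}e_i^m=\mathbb E\sum_{i\in I}\prod_{j=1}^m\big(\phi_i(Y_j)-\mathbb E_Q\phi_i\big).$$
Each $e_i^m$ is nonnegative because $m$ is even.

**Phase 1: reducing the total error.** Read $M([N])$. If it exceeds $N\delta^m$, descend the dyadic tree on $[N]$, always entering the heavier half. After $b$ stages this finds an index with $|e_i|>\delta$. Read $e_i$, and put $t=2\delta\operatorname{sign}(e_i)$. Replace $Q$ by the law proportional to $Q\exp(t\phi_i)$, and repeat.

Let $P'$ be the law of $Y$ rounded down to the grid. Then $|\mathbb E_{P'}\phi_i-\mathbb E_P\phi_i|\le\delta/2$. By Hoeffding's lemma, each update lowers $\mathrm{KL}(P'\|Q)$ by
$$t\,\mathbb E_{P'}\phi_i-\ln\mathbb E_Q\exp(t\phi_i)\ \ge\ |t|\delta/2-t^2/8\ =\ \delta^2/2.$$
The initial divergence is at most $d\ln(3/\delta)$. So there are at most $2d\delta^{-2}\ln(3/\delta)$ updates, each using $b+2$ stages.

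**Phase 2: finding the remaining large errors.** Now $M([N])\le N\delta^m$. Explore the dyadic tree from the root, expanding only nodes $I$ with $M(I)\ge\theta^m$, and read $e_i$ at each such leaf. Every level has at most $N(\delta/\theta)^m=N^{2/(m+2)}$ such nodes, and each needs one stage. Every index with $|e_i|\ge\theta$ is reached, so its mean is known exactly. For all other indices, $\mathbb E_Q\phi_i$ is within $\theta$ of the mean.

The total number of scalar stages is $O\big(d\,\theta^{-2}N^{2/(m+2)}\ln^2(N/\theta)\big)$. The theorem follows from $N\le4K/\theta$ and $2/(m+2)\le1/2$. □
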